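# A SHORT PROOF THAT TUNED CONVEX AUGMENTATION BEATS ITS SAMPLE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

SMOTE mixes a data point with $K-1$ of its $k$ nearest neighbours. A recent theorem states that, for a suitable $k$, the resulting distribution converges to the data distribution in $W_1$ faster than the empirical measure does, and that its error concentrates at scale $n^{-1/2}$. We give a short, self-contained proof of both statements. The $k$ neighbours of a single point already average out to the required accuracy, so the proof of the rate can ignore the dependence between neighbourhoods. It needs one estimate for independent random simplices, used twice, and one integration by parts. The same proof gives the rate without sample splitting, for $C^1$ densities and for $\mathrm{Dir}(\alpha)$ weights with $\alpha>1/2$, and it reduces the factor $\log n$ at the critical arity to $\sqrt{\log n}$.

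## 1 INTRODUCTION

SMOTE (Chawla et al., 2002) enlarges a sample by drawing points on segments between near neighbours, and its higher-arity versions draw them from simplices. Earlier theory gives the density of a synthetic point (Elreedy et al., 2024; Sakho et al., 2024), consistency (Kamalov et al., 2026) and risk bounds for classifiers trained on the output (Ahmad et al., 2025; Xia & Klusowski, 2026). In dimension $d\ge3$, the sample itself is at $W_1$ distance of order $n^{-1/d}$ from its density (Dudley, 1969), while the minimax rate under one degree of smoothness is $n^{-2/(d+2)}$ (Niles-Weed & Berthet, 2022).

Anonymous (2026), cited below as TCA, proved that tuned SMOTE beats $n^{-1/d}$ at every arity $K\ge 2$ and reaches $n^{-2/(d+2)}$ for $K\ge d$. This is their Theorem A, and theirs is the only proof we know. It combines dyadic chaining, a small-ball bound for nearly flat simplices, an Efron–Stein analysis of shared neighbours and a Kramers–Moyal expansion.

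We prove the full theorem without these four tools and without using any result of TCA. Three changes make this possible.

**One base at a time.** We compare the output of each base point with a deterministic kernel and add the errors by convexity of $W_1$. For a single base the neighbours are conditionally i.i.d., a classical fact (Kaufmann & Reiss, 1992) that TCA also uses. The blocking device of Hoeffding (1963) turns them into independent simplices. Bénézet et al. (2024) similarly bound the $W_1$ error of a nearest-neighbour measure at each query point, in order to estimate conditional distributions.

**One estimate for every arity.** We bound $W_1$ by the $L^2$ norm of a truncated Coulomb field. This is a regularised form of the transport inequality of Chafaï et al. (2018), and we follow their argument. Smoothing and then computing an $L^2$ variance is the method of Ambrosio et al. (2019), Bobkov & Ledoux (2021) and Divol (2021). TCA uses the untruncated energy of two points of a simplex, on the torus and for $K\ge d$. We integrate over the vertices before the weights, much as Kaufman (1968) averages energies over projections, and flat simplices then need no attention.

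**The bias without an expansion.** The deterministic kernel displaces a point by a centred vector. The divergence theorem bounds its bias, boundary included.

For the deviation bound we keep TCA's bounded-differences argument, with a simpler truncation.

## 2 SETUP

Let $d\ge3$, $K\ge2$ and $\alpha>1/2$, and let $X_1,\dots,X_n$ be i.i.d. with distribution $\mu_0$ on $\mathbb R^d$. The weights $U=(U_1,\dots,U_K)\sim\mathrm{Dir}(\alpha,\dots,\alpha)$ are always independent of everything else. For fixed points $z_1,\dots,z_K$, we write $\sigma[z_1,\dots,z_K]$ for the distribution of $\sum_jU_jz_j$.

**Definition 2.1 ($k$-NN SMOTE).** In the *split* version, $n_A=\lfloor n/2\rfloor$ sample points form a common pool and the other $n_B=n-n_A$ are bases. In the *unsplit* version, all $n_B=n$ points are bases, and the pool of each consists of the other $n_A=n-1$. Let $K-1\le k<n_A$. For a base $X_b$, let $\Phi_b$ be the average of $\sigma[X_b,Z_2,\dots,Z_K]$ over all sets $\{Z_2,\dots,Z_K\}$ of $K-1$ of its $k$ nearest pool points, with ties broken by index. The *synthetic distribution* is $\widehat\nu_X=n_B^{-1}\sum_b\Phi_b$.

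In both versions each base is independent of its own pool, and $n/3\le n_A\le n_B$.

**Assumption 1 (Population).** $\mu_0$ has a density $f$ on a bounded Lipschitz domain $\Omega$ of diameter $D$, with $f\in C^1(\bar\Omega)$ and $f\ge f_{\min}>0$.

Balls are closed, and $\omega_d$ is the volume of the unit ball. Unless stated otherwise, $C$, $c_0$, $n_0$ and the constants in $O(\cdot)$ depend only on $d,K,\alpha,\Omega$ and $f$. We use the Lipschitz boundary through the divergence theorem and the standard bounds

$$\mu_0(B(x,r))\ge c_0r^d\quad(x\in\Omega,\ r\le D),\qquad \mu_0\{x:\operatorname{dist}(x,\partial\Omega)\le t\}\le Ct\quad(t>0).\tag{1}$$

By Kantorovich–Rubinstein duality, $W_1(\rho,\rho')$ is the supremum of $\int g\,d(\rho-\rho')$ over 1-Lipschitz $g$. Hence $W_1(\mathbb E\rho,\mathbb E\rho')\le\mathbb EW_1(\rho,\rho')$ for random probability measures, also conditionally. We refer to this as *convexity*.

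Finally, put

$$\bar\kappa:=\min(K-1,d-2),\qquad h:=\Big(\frac{k+1}{n_A+1}\Big)^{1/d},\qquad \eta:=k^{-1/(d-\bar\kappa)},$$

so that $h\le1$ and $k^{-1/2}\le\eta\le1$. If $K=d-1$, let $\lambda_k:=1+\log k$ and $\ell_n:=\log n$. Otherwise let $\lambda_k=\ell_n:=1$.

## 3 MAIN RESULTS

Away from the boundary, the $k$ nearest neighbours of $x$ roughly fill the ball of radius $h\,a(x)$, where $a:=(\omega_df)^{-1/d}\in C^1(\bar\Omega)$. We compare SMOTE with the generator that draws its partners uniformly from this ball. Let $\xi_2,\dots,\xi_K$ be i.i.d. uniform on the unit ball, and define

$$V:=\sum_{j\ge2}U_j\xi_j,\qquad \Psi_x:=\text{the distribution of }x+h\,a(x)V,\qquad \nu_h:=\int\Psi_x\,\mu_0(dx).$$

The triangle inequality and convexity give

$$W_1(\widehat\nu_X,\mu_0)\le\underbrace{\frac1{n_B}\sum_bW_1(\Phi_b,\Psi_{X_b})}_{\text{neighbours}}+\underbrace{W_1\Big(\frac1{n_B}\sum_b\Psi_{X_b},\ \nu_h\Big)}_{\text{bases}}+\underbrace{W_1(\nu_h,\mu_0)}_{\text{mixing bias}}.\tag{2}$$

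The expectation of the first term involves a single base, and the second term does not involve neighbours at all.

**Theorem A⁺ (Rate and concentration).** *Let Assumption 1 hold. For split or unsplit SMOTE and every $K-1\le k<n_A$,*

$$\mathbb EW_1(\widehat\nu_X,\mu_0)\le C\big(h^2+h\eta\sqrt{\lambda_k}\big).\tag{3}$$

*If $k=\lceil n^{(d-\bar\kappa)/(2d-\bar\kappa)}\rceil$ and $n\ge n_0$, then*

(i) *in both versions, $\mathbb EW_1(\widehat\nu_X,\mu_0)\le Cn^{-2/(2d-\bar\kappa)}\sqrt{\ell_n}$;*

(ii) *in the split version, for each $\delta\in(0,1)$, with probability at least $1-\delta-ne^{-k/2}$,*

$$\big|W_1(\widehat\nu_X,\mu_0)-\mathbb EW_1(\widehat\nu_X,\mu_0)\big|\le2D\sqrt{\log(2/\delta)/n}.$$

This contains Theorem A of TCA. That theorem concerns the split version with $\alpha=1$ and $f\in C^2(\bar\Omega)$. It has $\ell_n$ in place of $\sqrt{\ell_n}$, and $21(K-1)c_f$ in place of $2$, where $c_f:=\omega_d\|f\|_\infty/c_0\ge1$. Since $\bar\kappa\ge1$, the exponent in (i) always exceeds $1/d$.

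**Why one base suffices.** The first term of (2) gives up all cancellation between bases. We can afford this because $k\asymp nh^d$, so that $h\eta\asymp n^{-1/(d-\bar\kappa)}h^{-\bar\kappa/(d-\bar\kappa)}$. The error within one neighbourhood thus already has the order that TCA obtains for the fluctuation of the whole synthetic distribution.

**Proof ideas.** Section 4 treats the first two terms of (2), and Section 5 the third. The complete proofs are in the appendix.

## 4 THE FLUCTUATION

Both random terms reduce to averages of independent simplices, with about $k$ simplices in each region of the size of one simplex.

**Lemma 4.1 (Independent simplices).** *Let $r,L,A>0$, and let $Z_1,\dots,Z_K$ be random points of a fixed ball of radius $L$. Suppose that, given $Z_1$, the points $Z_2,\dots,Z_K$ are independent with densities at most $Ar^{-d}$. Let $\sigma_1,\dots,\sigma_N$ be i.i.d. copies of $\sigma[Z_1,\dots,Z_K]$, where $k(L/r)^d\le AN$. Then*

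$$\mathbb EW_1\Big(\frac1N\sum_i\sigma_i,\ \mathbb E\sigma_1\Big)\le Cr\eta\sqrt{\lambda_k},$$

*with $C$ depending only on $d,K,\alpha$ and $A$.*

For the bases we take $r=h$, $L\asymp1$ and $N=n_B$. For the neighbours of one base we take $r=L$ equal to the radius of its neighbourhood and $N\asymp k$, which leads to the next bound.

**Proposition 4.2 (One base).** *For every base $b$, $\ \mathbb EW_1(\Phi_b,\Psi_{X_b})\le C(h^2+h\eta\sqrt{\lambda_k})$.*

## 5 THE MIXING BIAS

**Proposition 5.1 (A centred displacement).** $W_1(\nu_h,\mu_0)\le Ch^2$.

A Lipschitz test function has no usable second derivative, so we move one derivative onto $af$. The first-order term is then linear in $V$ and has mean zero. About $V$ we use only that $|V|\le1$ and $\mathbb EV=0$.

## 6 LIMITATIONS AND CONCLUSION

Our proof gives the order of the bias but not the explicit constant computed in TCA. We do not revisit that paper's lower bound or its results on $W_2$ and manifolds. The deviation bound is proved only for the split version, as it is there.

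The rate of tuned SMOTE follows from averaging inside one neighbourhood and averaging over independent bases. Neither step depends on how neighbourhoods overlap, which is why the rate needs no sample splitting.

## AI USE STATEMENT

This paper, including its proofs, was written by an AI assistant (Claude, Anthropic).

## REPRODUCIBILITY STATEMENT

Besides elementary calculus and probability, the proofs use only the standard facts listed in Section 2 and the inequalities of Chernoff and McDiarmid, which are stated in Section D.

## REFERENCES

T. Ahmad, M. M. Kalan, F. Portier, and G. Stupfler. Concentration and excess risk bounds for imbalanced classification with synthetic oversampling. arXiv:2510.20472, 2025.

L. Ambrosio, F. Stra, and D. Trevisan. A PDE approach to a 2-dimensional matching problem. *Probability Theory and Related Fields*, 173:433–477, 2019.

Anonymous. Tuned convex augmentation beats the sample it is built from. Submission to ICLR 2027, 2026.

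C. Bénézet, Z. Cheng, and S. Jaimungal. Learning conditional distributions on continuous spaces. arXiv:2406.09375, 2024.

S. G. Bobkov and M. Ledoux. A simple Fourier analytic proof of the AKT optimal matching theorem. *The Annals of Applied Probability*, 31(6), 2021.

S. Boucheron, G. Lugosi, and P. Massart. *Concentration Inequalities*. Oxford University Press, 2013.

D. Chafaï, A. Hardy, and M. Maïda. Concentration for Coulomb gases and Coulomb transport inequalities. *Journal of Functional Analysis*, 275(6), 2018. arXiv:1610.00980.

N. V. Chawla, K. W. Bowyer, L. O. Hall, and W. P. Kegelmeyer. SMOTE: Synthetic minority over-sampling technique. *Journal of Artificial Intelligence Research*, 16:321–357, 2002.

V. Divol. A short proof on the rate of convergence of the empirical measure for the Wasserstein distance. arXiv:2101.08126, 2021.

R. M. Dudley. The speed of mean Glivenko–Cantelli convergence. *The Annals of Mathematical Statistics*, 40(1):40–50, 1969.

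D. Elreedy, A. F. Atiya, and F. Kamalov. A theoretical distribution analysis of synthetic minority oversampling technique (SMOTE) for imbalanced learning. *Machine Learning*, 113:4903–4923, 2024.

W. Hoeffding. Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association*, 58:13–30, 1963.

F. Kamalov, H. Sulieman, and W. Pedrycz. Theoretical convergence of SMOTE-generated samples. arXiv:2601.01927, 2026.

R. Kaufman. On Hausdorff dimension of projections. *Mathematika*, 15:153–155, 1968.

E. Kaufmann and R.-D. Reiss. On conditional distributions of nearest neighbors. *Journal of Multivariate Analysis*, 42:67–76, 1992.

C. McDiarmid. On the method of bounded differences. In *Surveys in Combinatorics*, pp. 148–188. Cambridge University Press, 1989.

J. Niles-Weed and Q. Berthet. Minimax estimation of smooth densities in Wasserstein distance. *The Annals of Statistics*, 50(3):1519–1540, 2022.

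A. Sakho, E. Malherbe, and E. Scornet. Do we need rebalancing strategies? A theoretical and empirical study around SMOTE and its variants. arXiv:2402.03819, 2024.

E. Xia and J. M. Klusowski. Classification imbalance as transfer learning. arXiv:2601.10630, 2026.

# APPENDIX

## A INDEPENDENT SIMPLICES

*Proof of Lemma 4.1.*

**Step 1: from $W_1$ to $L^2$.** Put $\varepsilon:=r\eta$ and

$$G(z):=\frac{z}{d\,\omega_d\,(|z|\vee\varepsilon)^d}.$$

This vector field is Lipschitz, and its divergence is the uniform probability density on $B(0,\varepsilon)$.

Let $\rho,\rho'$ be probability measures on the given ball $B(z_0,L)$, and let $g$ be 1-Lipschitz with $g(z_0)=0$. Clip $g$ between $\pm(2L-|z-z_0|)_+$. It stays 1-Lipschitz, is unchanged on the ball, and now vanishes outside $B(z_0,2L)$, so $\|\nabla g\|_{L^2}\le CL^{d/2}$. By integration by parts, $-\int\nabla g(z)\cdot G(z-y)\,dz$ is the mean of $g$ on $B(y,\varepsilon)$, which is within $\varepsilon$ of $g(y)$. Integrating in $y$ against $\rho-\rho'$ and applying Cauchy–Schwarz gives

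$$W_1(\rho,\rho')\le2\varepsilon+CL^{d/2}\,\|G*\rho-G*\rho'\|_{L^2}.\tag{4}$$

**Step 2: the variance.** For all $y,y'$,

$$\int|G(z-y)|\,|G(z-y')|\,dz\le C\,(|y-y'|\vee\varepsilon)^{2-d}.$$

Indeed, Cauchy–Schwarz bounds the integral by $\|G\|_{L^2}^2=C\varepsilon^{2-d}$. It is also at most $C\int|z-y|^{1-d}|z-y'|^{1-d}dz$, which converges for $y\ne y'$ because $d\ge3$, and equals $C|y-y'|^{2-d}$ by scaling.

Let $Y=\sum_jU_jZ_j$ and $Y'=\sum_jU'_jZ_j$, where $U'$ is an independent copy of $U$. The fields $G*\sigma_i$ are i.i.d. in $L^2$, so

$$\mathbb E\Big\|\frac1N\sum_iG*\sigma_i-G*\mathbb E\sigma_1\Big\|_{L^2}^2\le\frac1N\,\mathbb E\|G*\sigma_1\|_{L^2}^2\le\frac CN\,\mathbb E(|Y-Y'|\vee\varepsilon)^{2-d}.\tag{5}$$

**Step 3: the vertices.** Condition on $U$ and $U'$, and let the index $j\ge2$ attain $S:=\max_{i\ge2}|U_i-U'_i|$. Almost surely $0<S\le1$. Given also the other vertices, $Y-Y'$ is a translate of $\pm SZ_j$, so its density is at most $A(rS)^{-d}$. Therefore

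$$\mathbb E\big[|Y-Y'|^{2-d}\,\big|\,U,U'\big]\le(rS)^{2-d}+A(rS)^{-d}\int_{|z|\le rS}|z|^{2-d}dz\le C(rS)^{2-d}.$$

The truncated power is also at most $\varepsilon^{2-d}=(r\eta)^{2-d}$. Taking the smaller bound and averaging,

$$\mathbb E(|Y-Y'|\vee\varepsilon)^{2-d}\le Cr^{2-d}\,\mathbb E(S\vee\eta)^{2-d}.\tag{6}$$

**Step 4: the weights.** The density $p$ of $(U_2,\dots,U_K)$ lies in $L^2$, because $p^2$ is proportional to a Dirichlet density with parameter $2\alpha-1>0$. By Cauchy–Schwarz, $(U_i-U'_i)_{i\ge2}$ has density at most $\|p\|_{L^2}^2$. Hence $\mathbb P(S\le s)\le Cs^{K-1}$, and

$$\mathbb E(S\vee\eta)^{2-d}=1+(d-2)\int_\eta^1s^{1-d}\,\mathbb P(S\le s)\,ds\le1+C\int_\eta^1s^{K-d}ds\le C\eta^{\bar\kappa+2-d}\lambda_k.\tag{7}$$

Here the last integral is at most $1$ if $K\ge d$, equals $\frac12\log k$ if $K=d-1$, and is at most $\eta^{K+1-d}$ if $K\le d-2$.

Since $\eta^{\bar\kappa+2-d}=k\eta^2$, inequalities (4)–(7) and Jensen's inequality bound the expectation in the lemma by

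$$2r\eta+Cr\eta\Big(\frac{k(L/r)^d}{N}\,\lambda_k\Big)^{1/2}\le Cr\eta\sqrt{\lambda_k}.\qquad\square$$

## B ONE BASE

*Proof of Proposition 4.2.*

**Step 1: the radius.** Condition on $X_b=x\in\Omega$. Let $R\le D$ be the distance from $x$ to its $(k+1)$-st nearest pool point, and put $H:=\mu_0(B(x,R))^{1/d}$. As $Z$ runs through the pool, the variables $\mu_0(B(x,|Z-x|))$ are i.i.d. uniform on $[0,1]$. Thus $H^d\sim\mathrm{Beta}(k+1,n_A-k)$ for every $x$, and $H$ is independent of $X_b$. This Beta distribution has mean $h^d$ and variance at most $h^{2d}/k$. By (1), Jensen's inequality and the bound $|t-1|\le|t^d-1|$ for $t\ge0$, respectively,

$$R\le CH,\qquad\mathbb EH^2\le h^2,\qquad\mathbb E|H-h|\le hk^{-1/2}\le h\eta.\tag{8}$$

**Step 2: independent blocks.** Let $\mu_{x,R}$ be $\mu_0$ conditioned on $B(x,R)$. Its density is at most $\|f\|_\infty/(c_0R^d)$. Given $x$ and $R$, the $k$ neighbours, listed in uniformly random order, are i.i.d. $\mu_{x,R}$. To see this, fix the index and position of the $(k+1)$-st neighbour and the indices of the nearer points. This only requires each of those $k$ points to lie inside the ball and each remaining point to lie outside it.

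Cut $N:=\lfloor k/(K-1)\rfloor\ge k/(2K)$ disjoint blocks of length $K-1$ from the list, and let $\sigma_i:=\sigma[x,\text{block }i]$. Given $x$ and $R$, these measures are i.i.d. Their mean $\bar\Phi_{x,R}$ is the distribution of a mix of $x$ with $K-1$ independent partners from $\mu_{x,R}$. Given the whole sample, each block is a uniform subset of the neighbours, so each $\sigma_i$ has mean $\Phi_b$. Convexity, followed by Lemma 4.1 with $Z_1=x$, $r=L=R$ and $A=\max(\|f\|_\infty/c_0,\,2K)$, gives

$$\mathbb E\big[W_1(\Phi_b,\bar\Phi_{x,R})\,\big|\,x,R\big]\le\mathbb E\Big[W_1\Big(\frac1N\sum_i\sigma_i,\ \bar\Phi_{x,R}\Big)\,\Big|\,x,R\Big]\le CR\eta\sqrt{\lambda_k}.$$

By (8), the expectation of the right-hand side is at most $Ch\eta\sqrt{\lambda_k}$.

**Step 3: uniform partners.** Let $u_s$ be the uniform distribution on $B(x,s)$. Dilation gives $W_1(u_s,u_{s'})\le|s-s'|$. Coupling the partners optimally and using the same weights, we get

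$$W_1(\bar\Phi_{x,R},\Psi_x)\le W_1(\mu_{x,R},u_{ha(x)})\le W_1(\mu_{x,R},u_{Ha(x)})+C|H-h|.$$

The first term on the right is always at most $R+Ha(x)\le CH$. If $\operatorname{dist}(x,\partial\Omega)>R$, then $f=f(x)(1+O(R))$ on $B(x,R)$, which has two consequences:

- The total variation distance between $\mu_{x,R}$ and $u_R$ is $O(R)$. Both lie in a ball of radius $R$, so $W_1(\mu_{x,R},u_R)\le CR^2$.
- We have $(Ha(x)/R)^d=\mu_0(B(x,R))/(\omega_dR^df(x))=1+O(R)$, so $|Ha(x)-R|\le CR^2$.

In this case the first term is at most $CR^2\le CH^2$. For every $x$, therefore,

$$W_1(\bar\Phi_{x,R},\Psi_x)\le C\Big(H^2+|H-h|+H\,\mathbf 1\{\operatorname{dist}(x,\partial\Omega)\le CH\}\Big).$$

Since $X_b$ is independent of $H$, (1) shows that the indicator at $x=X_b$ has conditional mean at most $CH$ given $H$. By (8), the right-hand side has expectation at most $C(h^2+h\eta)$. Adding Step 2 completes the proof. $\square$

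## C THE MIXING BIAS

*Proof of Proposition 5.1.* By duality and mollification, it suffices to test against a smooth 1-Lipschitz function $g$ on $\mathbb R^d$. Fix $|v|\le1$ and write $\partial_v=v\cdot\nabla_x$. For $\varphi\in C^1(\bar\Omega)$, the divergence theorem gives

$$T_v\varphi:=\int_\Omega af\,\partial_v\varphi=\int_{\partial\Omega}af\varphi\;v\cdot\mathbf n-\int_\Omega\varphi\,\partial_v(af),\qquad\text{so}\qquad|T_v\varphi|\le C\sup_{\bar\Omega}|\varphi|,$$

where $\mathbf n$ is the outer normal.

For $t\ge0$ put $g_t(x):=g(x+ta(x)v)$. With $w:=v\cdot(\nabla g)(x+ta(x)v)\in[-1,1]$, the chain rule gives $\partial_tg_t=aw$ and $\partial_vg_t=(1+t\,\partial_va)w$. Thus $|\partial_tg_t-a\,\partial_vg_t|\le Ct$ on $\bar\Omega$. Also $|g_t-g|\le Ct$ there, so

$$\frac d{dt}\int g_t\,d\mu_0=T_vg_t+O(t)=T_vg+O(t).$$

Integrating over $t\in[0,h]$ gives $\int(g_h-g)\,d\mu_0=h\,T_vg+O(h^2)$, uniformly in $g$ and $v$. Now set $v=V$ and take expectations. The left side becomes $\int g\,d(\nu_h-\mu_0)$. The term $h\,T_Vg$ has mean zero, because it is linear in $V$ and $\mathbb EV=0$. $\square$

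## D PROOF OF THEOREM A⁺

**The rate.** Propositions 4.2 and 5.1 bound the first and third terms of (2). For the second, give each base independent copies $\xi_{b,j}$ of the $\xi_j$, and set

$$\sigma_b:=\sigma\big[X_b,\ X_b+ha(X_b)\xi_{b,2},\ \dots,\ X_b+ha(X_b)\xi_{b,K}\big].$$

These measures are i.i.d. with mean $\nu_h$, and their means given the sample are the $\Psi_{X_b}$. Given $X_b$, the partners are independent with densities at most $\|f\|_\infty h^{-d}$. All vertices lie in a fixed ball of radius $L:=D+\|a\|_\infty$, and $n_Bh^d\ge n_A(k+1)/(n_A+1)\ge k$. Convexity and Lemma 4.1, with $r=h$, $N=n_B$ and $A=\max(\|f\|_\infty,L^d)$, give

$$\mathbb EW_1\Big(\frac1{n_B}\sum_b\Psi_{X_b},\ \nu_h\Big)\le\mathbb EW_1\Big(\frac1{n_B}\sum_b\sigma_b,\ \nu_h\Big)\le Ch\eta\sqrt{\lambda_k}.$$

This proves (3). For the tuned $k$ and $n\ge n_0$, we have $K-1\le k<n_A$ and $\lambda_k\le2\ell_n$, and both $h$ and $\eta$ are at most $Cn^{-1/(2d-\bar\kappa)}$. Part (i) follows.

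**The deviation.** We use two standard inequalities (McDiarmid, 1989; Boucheron et al., 2013).

- *Chernoff.* A binomial variable of mean $M$ is at most $M/2$ with probability at most $e^{-M/8}$.
- *McDiarmid.* If a function $F$ of independent variables changes by at most $c_i$ when the $i$-th variable changes, then $\mathbb Ee^{t(F-\mathbb EF)}\le\exp(t^2\sum_ic_i^2/8)$ for all real $t$.

**Step 1: truncation.** Put $r:=(4k/(c_0n_A))^{1/d}$, which tends to zero. Choose $n_0\ge10$ so that $16c_fr\le D$ for $n\ge n_0$. In the list of the $k$ neighbours of each base $X_b$, replace every point outside $B(X_b,r)$ by a copy of $X_b$. Let $\Phi_b^\circ$ be the resulting version of $\Phi_b$, and put

$$F:=W_1\Big(\frac1{n_B}\sum_b\Phi_b^\circ,\ \mu_0\Big),\qquad W:=W_1(\widehat\nu_X,\mu_0).$$

All these measures lie in the convex hull of $\bar\Omega$, which has diameter $D$. Given $X_b$, the number of pool points in $B(X_b,r)$ is binomial with mean at least $4k$, so $\mathbb P(\Phi_b^\circ\ne\Phi_b)\le e^{-k/2}$. We may assume $ne^{-k/2}<1$, since otherwise (ii) is empty. A union bound and convexity then give

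$$\mathbb P(F\ne W)\le ne^{-k/2},\qquad|\mathbb EF-\mathbb EW|\le De^{-k/2}\le D/n.\tag{9}$$

**Step 2: bounded differences.** Moving one base changes $F$ by at most $D/n_B$.

Now move one pool point from $z$ to $z'$. The truncated list of $X_b$ is unchanged unless $X_b\in B(z,r)\cup B(z',r)$. In that case it changes, as a multiset, in at most one entry, because the $k-1$ nearest unmoved points are neighbours both before and after. This entry moves by at most $2r$, is selected with probability $(K-1)/k$, and has mean weight $1/K$ when selected. So $\Phi_b^\circ$ moves by at most $2r/k$ in $W_1$. Integrating over the bases, $\mathbb E[F\mid\text{pool}]$ changes by at most

$$\frac{2r}{k}\cdot2\omega_d\|f\|_\infty r^d=\frac{16c_fr}{n_A}\le\frac D{n_A}.$$

Apply McDiarmid's inequality to $F$ given the pool, and then to $\mathbb E[F\mid\text{pool}]$. Since $1/n_A+1/n_B\le5/n$, this yields $\mathbb Ee^{t(F-\mathbb EF)}\le\exp(5t^2D^2/(8n))$. Hence, with probability at least $1-\delta$,

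$$|F-\mathbb EF|\le\sqrt{5/2}\;D\sqrt{\log(2/\delta)/n}.$$

For $n\ge10$ we have $D/n\le0.4\,D\sqrt{\log(2/\delta)/n}$. As $\sqrt{5/2}+0.4<2$, combining this with (9) proves (ii). $\square$
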